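\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{times,amsmath,amssymb,enumerate}

\newcommand{\Pcau}{\mathcal{P}_{\mathit{cau}}}
\newcommand{\Pex}{\mathcal{P}_{\mathit{ex}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\down}{{\downarrow}}

\begin{document}

\title{Undecidability of Causal Equivalence for Unlabelled Petri Nets, and the Limits of Verification via MSO Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}\noindent
We study the finite partially ordered runs of $p/t$-nets. All nets are unlabelled, so an observer sees the name of each transition that fires. Equality of the occurrence sequences of two such nets has long been known to be decidable. Let $\Pcau(N)$ be the set of causal orders of the processes of a net $N$, and let $\Pex(N)$ be the set of their sequentializations. A $c$-partial-order is one whose Hasse diagram is a union of $c$ paths. We prove the following results.
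\begin{enumerate}
\item \textbf{Causal Equivalence:} it is undecidable whether $\Pcau(N)=\Pcau(N')$, even if $N'$ arises from $N$ by duplicating one bounded place, at most two places are unbounded, and all causal orders are $13$-partial-orders. The same holds for history-preserving bisimilarity and for every equivalence in between.
\item \textbf{Bounded Nets:} for each fixed $b\geq 4$, deciding $\Pcau(N)=\Pcau(N')$ for $b$-bounded nets is EXPSPACE-complete.
\item \textbf{Verification of Executions:} for every net $N$, bounded or not, the MSO theory of $\Pex(N)$ is decidable if and only if $\Pex(N)$ consists of $c$-partial-orders for some fixed $c$. This criterion is itself decidable.
\item \textbf{Verification of Causal Orders:} there is an unbounded net whose causal orders have Hasse diagrams of bounded pathwidth and an undecidable MSO theory.
\end{enumerate}
\end{abstract}

\section{Introduction}

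Any method that simplifies or repairs a concurrent system has to compare the behavior of the result with that of the original. For bounded place/transition nets this can be done at the level of partially ordered runs. De Oliveira Oliveira showed that inclusion between the causal behaviors of such nets is decidable \cite{Oli10}, and that these behaviors have canonical finite representations \cite{Oli12}. On this basis he solved verification, synthesis and correction problems for specifications in monadic second order logic \cite{Oli14}. His algorithms assume a bound $b$ on the number of tokens and a bound $c$ on the thickness of the runs. Those that output a net also assume a bound $r$ on the number of copies of a place, because copying a place can create new causal orders.

In this work we ask what remains possible for the whole behavior of an arbitrary net. Our main result is that causal behaviors cannot be compared: even the effect of copying a single place is undecidable. We also determine the cost of the comparison for $b$-bounded nets, and we characterize the nets whose executions can be verified without a bound $c$. We first describe the notions involved.

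\paragraph{\textbf{Unlabelled $p/t$-nets:}}
In a labelled net, several transitions may carry the same action name. In an unlabelled net each transition is its own name. Such a net is deterministic, since the observed sequence of transitions determines the marking. As in \cite{Oli14}, our nets are unlabelled and may have arc weights.

\paragraph{\textbf{Causal orders and executions:}}
A process \cite{GR83} records which individual tokens each event consumes and produces. Its \emph{causal order} is generated by the pairs $(e,e')$ such that $e'$ consumes a token produced by $e$. An \emph{execution} is a partial order obtained from a causal order by adding comparabilities. We write $\Pcau(N)$ and $\Pex(N)$ for the sets of causal orders and of executions of $N$.

\paragraph{\textbf{Causal equivalences:}}
Two nets are \emph{causally equivalent}, or pomset trace equivalent, if they have the same causal orders. They are \emph{history-preserving bisimilar} if they can match each other's moves, event by event, while keeping their causal orders equal \cite{BDKP91}. The second relation implies the first. Others, such as pomset bisimilarity, lie between the two \cite{GG01}.

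\paragraph{\textbf{$c$-Partial-orders and MSO logic:}}
Following \cite{Oli14}, a $c$-partial-order is a partial order whose Hasse diagram is the union of $c$ directed paths, which may overlap. We write $\Pex(N,c)$ and $\Pcau(N,c)$ for the $c$-partial-orders in $\Pex(N)$ and $\Pcau(N)$. MSO formulas speak about the order and the transition names, and quantify over events and sets of events. The \emph{MSO theory} of a set of partial orders consists of the sentences true in all of them.

\medskip
The next four subsections state the results and relate them to earlier work.

\subsection{Causal Equivalence of Unlabelled Nets}

Equality of the occurrence sequences of two unlabelled nets is decidable. Hack \cite{Hack76} reduced it to reachability, which was solved by Mayr \cite{Mayr84}. By determinism this also decides bisimilarity; see \cite{EN}. The same method decides whether $\Pex(N)=\Pex(N')$, because executions are determined by step sequences \cite{Vog92}. Observing causality changes the answer.

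\begin{theorem}[Causal Equivalence]\label{thm:main}
From a two-counter machine $M$ one can compute an unlabelled net $N$ and a $4$-bounded place $z$ of $N$ such that the following holds for the net $N^+$ obtained by duplicating $z$.
\begin{enumerate}[i)]
\item Both nets have at most two unbounded places, all their causal orders are $13$-partial-orders, and $\Pex(N)=\Pex(N^+)$.
\item If $M$ halts, then $\Pcau(N)\subsetneq\Pcau(N^+)$.
\item If $M$ does not halt, then $N$ and $N^+$ are history-preserving bisimilar.
\end{enumerate}
Hence inclusion of causal behaviors is undecidable for unlabelled nets. So is every equivalence that is implied by history-preserving bisimilarity and implies causal equivalence.
\end{theorem}

In particular, the subsystem relation $\Pcau(N',c)\subseteq\Pcau(N,c)$ used in \cite{Oli14} is undecidable for unbounded nets when $c=13$. No computable canonical form, such as that of \cite{Oli12}, exists for the causal behaviors of all nets. Since non-halting is not recursively enumerable, no effective system of transformation rules is sound and complete for any of these equivalences.

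The closest earlier result is Jan\v{c}ar's undecidability theorem for \emph{labelled} nets \cite{Jan95}, which extends to the causal equivalences, as Esparza observed \cite{Esp98}. We follow its pattern: two nets simulate a counter machine weakly, and a wrongly taken zero test erases the difference between them. Jan\v{c}ar hides this difference behind equally labelled transitions. His argument also applies to interleaving bisimilarity, so it cannot work without labels. Avellaneda and Morin \cite{AM12} showed that equality of process languages is undecidable once control states are added to nets. To our knowledge the case of plain unlabelled nets had not been settled.

Our source of hidden information is that a causal order does not reveal \emph{which place} is responsible for a dependency. We arrange dependencies in a long zigzag, in which neighbours compete for the tokens that could account for them. The duplicated place supplies one extra token. This surplus can be passed along the zigzag for arbitrarily long, and it never shows in the marking.

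\subsection{Causal Equivalence of Bounded Nets}

For bounded nets, both causal equivalence \cite{Oli10} and history-preserving bisimilarity \cite{MP97,CG21} are decidable. Jategaonkar and Meyer \cite{JM96} proved that causal equivalence of labelled safe nets is EXPSPACE-complete. One might expect a lower complexity without labels, since the occurrence sequences of two $b$-bounded unlabelled nets can be compared in polynomial space. However, the choice of tokens makes up for the lack of labels.

\begin{theorem}[Bounded Nets]\label{thm:bounded}
For every fixed $b\geq4$, it is EXPSPACE-complete to decide whether two given $b$-bounded unlabelled nets are causally equivalent. Hardness holds for nets with the same executions.
\end{theorem}

\subsection{Verification of All Executions}

The verification algorithm of \cite{Oli14} examines $\Pex(N,c)$ for a given $c$. It is noted there that these sets grow forever with $c$ when $N$ consists of two independent loops. We show that two long independent activities are the only cause of such growth, and that they make verification impossible. A \emph{$k$-fork} of $N$ is a reachable marking of the form $m_1+m_2$ such that each of $m_1$ and $m_2$ enables an occurrence sequence of length $k$.

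\begin{theorem}[Verification of Executions]\label{thm:ex}
For every net $N$, bounded or not, the following are equivalent.
\begin{enumerate}[i)]
\item The MSO theory of $\Pex(N)$ is decidable.
\item The Hasse diagrams of the executions of $N$ have bounded treewidth.
\item $\Pex(N)=\Pex(N,c)$ for some $c$.
\item For some $k$, the net $N$ has no $k$-fork.
\end{enumerate}
Given $N$, one can decide whether these conditions hold. If they do, one can compute such a $c$ and a decision procedure for the theory.
\end{theorem}

Thus the parameter $c$ describes the exact boundary of MSO verification under the execution semantics. The negative direction uses Seese's theorem \cite{See91}, together with a grid on two chains of a kind familiar from message sequence charts.

\subsection{Verification of All Causal Orders}

Every bounded net has a decidable causal MSO theory \cite{Oli14}; see also \cite{AM12}. Theorem~\ref{thm:ex} suggests that bounded treewidth might suffice for unbounded nets as well. It does not.

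\begin{theorem}[Verification of Causal Orders]\label{thm:cau}
There is an unbounded net $N_0$ whose causal orders are unions of three chains and have Hasse diagrams of pathwidth at most $9$, and for which the MSO theory of $\Pcau(N_0)$ is undecidable.
\end{theorem}

The pathwidth bound holds for all causal orders of $N_0$, so it is not imposed by the specification. Chalopin and Chepoi \cite{CC18} refuted a related conjecture of Thiagarajan. That conjecture concerns the branching event structure of a safe net, whereas our formulas are evaluated on single runs.

\section{Nets, Processes and Counter Machines}

A net $N=(P,T)$ has a finite set $T$ of transitions and a finite multiset $P$ of places. A place specifies its initial number of tokens and how many tokens each transition takes from it and puts on it. Each transition has at least one input place and one output place. A place is $b$-bounded if no reachable marking has more than $b$ tokens on it.

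We describe processes operationally. A process is built by firing a finite occurrence sequence with distinguishable tokens. Each firing is an \emph{event}. It chooses the tokens it consumes, independently on each input place, and it produces fresh tokens. Causal orders and executions are labelled by transitions and are taken up to isomorphism. Every Hasse edge $(e,e')$ of a causal order comes from a token produced by $e$ and consumed by $e'$.

\begin{definition}[History-Preserving Bisimulation \cite{BDKP91}]
A history-preserving bisimulation between $N$ and $N'$ is a set of triples $(\pi,f,\pi')$, where $\pi,\pi'$ are processes of $N,N'$ and $f$ is an isomorphism of their causal orders. It contains the triple without events. Whenever one process of a triple is extended by an event, the other can be extended by an event so that the results, with an extension of $f$, again form a triple of the set.
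\end{definition}

A \emph{down-set} is a set of events closed under predecessors, and $\down X$ is the least down-set containing $X$. The next lemma and some other auxiliary statements are proved in the appendix.

\begin{lemma}\label{lem:cuts}
Let $\ell$ be a finite partial order.
\begin{enumerate}[i)]
\item If at most $c$ Hasse edges leave each down-set, then $c$ paths cover all Hasse edges.
\item The Hasse edges from one chain to another can be listed as $(a_1,b_1),\dots,(a_n,b_n)$ with $a_1<\dots<a_n$ and $b_1<\dots<b_n$.
\end{enumerate}
\end{lemma}

A two-counter machine $M$ is a finite directed graph whose edges are \emph{instructions}. Each instruction is an increment, a decrement or a zero test of one of two counters, or a skip. We assume two distinct skip instructions $\delta_s$ and $\delta_h$, such that nothing can precede $\delta_s$ and nothing can follow $\delta_h$.

A \emph{path} of $M$ is a sequence of consecutive instructions that starts with $\delta_s$ and keeps both counters, initially zero, nonnegative. Zero tests are not enforced along a path. A zero test on a path is \emph{true} if its counter is zero at that point, and \emph{false} otherwise. The machine \emph{halts} if some path without false tests ends with $\delta_h$. Halting is undecidable \cite{Min67}.

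\section{Hiding a State in the Choice of Tokens}\label{sec:main}

\subsection{The Nets $N$ and $N^+$}

Fix a machine $M$. The net $N$ follows a path of $M$. It spends five \emph{rounds} on each instruction, except that $\delta_h$ has a single round. Rounds are numbered $1,2,\dots$ along the path. Round $i$ has four events $g_i,u_i,w_i,v_i$. If it is the $r$-th round of the instruction $\delta$, then these are occurrences of transitions $g_{\delta,r},u_{\delta,r},w_{\delta,r},v_{\delta,r}$. The second round of a zero test is called a \emph{test round}, and it is true or false according to the test. The \emph{skeleton} of the path is the partial order generated by
\[
g_i<g_{i+1},\qquad g_i<u_i<g_{i+2},\qquad g_i<w_i<v_i<g_{i+2}.
\]

A control token, which is the only initial token, passes through the $g$-transitions according to the graph of $M$. For each pair $(\delta,r)$, three private places lead from $g_{\delta,r}$ to $u_{\delta,r}$, from $g_{\delta,r}$ to $w_{\delta,r}$, and from $w_{\delta,r}$ to $v_{\delta,r}$. Counter $k\in\{1,2\}$ has a place $X_k$. The first $g$-event of an increment puts a token on it, and the first $g$-event of a decrement takes one. The remaining arcs are listed below. Weights other than $1$ are given in parentheses.

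\begin{center}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|l|l|l}
place & used for & tokens put by & tokens taken by\\\hline
$J_i$ & $i\geq1$ & $u_i,\ v_i$ & $g_{i+2}\,(2)$\\
$C_i$ & $i\geq2$ & $g_i,\ u_{i-1},\ u_i$ & $v_i,\ g_{i+2}\,(2)$\\
$R_i$ & $i\geq1$ & $g_i\,(3),\ u_i$ & $v_i,\ v_{i+1},\ v_{i+2},\ g_{i+4}$\\
$X_k$ & test rounds $i$ of counter $k$ & $u_{i-1},\ w_i\,(2)$ & $v_i,\ v_{i+1},\ g_{i+3}$
\end{tabular}
\end{center}

We write $\rho_i$ for the token that $u_i$ puts on $R_i$. For a test round $i$, we write $\xi_i$ for the token that $u_{i-1}$ puts on $X_k$. The tokens lying on $X_k$ when a test instruction begins are called \emph{old}. Two conventions complete the construction.
\begin{itemize}
\item If $n$ is the round of $\delta_h$, then $u_n$ puts nothing on $R_n$. Thus $\rho_n$ does not exist.
\item The indices of $J,C,R$ are read modulo $5$, except that round $1$ uses a place $z$ of its own as $R_1$.
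\end{itemize}
Rounds $1$ to $5$ are exactly those of $\delta_s$. Hence the arcs at an event depend only on its transition, and we have defined a finite unlabelled net $N$. The net $N^+$ has two copies of $z$, and therefore two copies of $\rho_1$.

\subsection{The Processes of $N$ and $N^+$}

The \emph{view} of an event $v_j$ is the set of those events among $u_{j-1},u_j,w_{j-1}$ from which $v_j$ consumes a token. We say that $v_j$ \emph{sees} these events.

\begin{lemma}\label{lem:processes}
In both nets, the events of a process form a down-set of the skeleton of a path, and any event that preserves this property can be added. The causal order consists of the pairs of the skeleton and the pairs $(e,v_j)$ such that $v_j$ sees $e$. An event $v_j$ can see an event that has already occurred in exactly the following ways.
\begin{enumerate}[(a)]
\item If $j\geq2$, it can see one of $u_{j-1},u_j$ through $C_j$. We say that it \emph{picks} this event.
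\item It can see $u_{j-1}$ by taking $\rho_{j-1}$ or $\xi_j$, and $u_j$ by taking $\rho_j$, provided the token exists and has not been consumed.
\item If $j-1$ is a test round, it can see $w_{j-1}$ through $X_k$.
\end{enumerate}
These options can be combined freely. None is forced, except that (c) is forced when $j-1$ is a true test round and $v_{j-1}$ has taken $\xi_{j-1}$.
\end{lemma}

\begin{proof}
The control places, the private places and the places $J_i$ enforce the skeleton. In each row of the table, the last $g$-event lies above all other events of the row, and it restores the number of tokens that the place had before. The next use of that place begins above this event. So different uses of a place do not overlap, the places $J,C,R$ are empty between uses, and $X_k$ holds the value of counter $k$ when an instruction begins. It also follows that events other than the $v_j$ consume only tokens produced below them in the skeleton, or the initial token. They are enabled once their predecessors have occurred, except for a decrement of an empty counter.

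Now consider $v_j$. On $C_j$ and on each of $R_{j-2},R_{j-1},R_j$ it can always take a token put by a $g$-event below it, since there is one such token for each $v$-event that uses the place. The token $\rho_{j-2}$ is also produced below $v_j$, because $u_{j-2}<g_j$.

If $j$ is a test round, then a token of $w_j$ is always available to $v_j$, since $v_{j+1}$ takes at most one of the two. If $j-1$ is a test round, then a token of $w_{j-1}$ is likewise available once $w_{j-1}$ has occurred. In that case the alternatives are $\xi_{j-1}$ and the old tokens, all produced below $v_j$. The event $v_{j-1}$ takes at most one of these. So one remains, unless there are no old tokens and $v_{j-1}$ has taken $\xi_{j-1}$. This gives the list of options.

Finally, adding the pairs $(e,v_j)$ leaves the relation transitive. Everything below such an $e$ is at or below $g_j$, and everything above $v_j$ is at or above $g_{j+2}$, which is above $e$ in the skeleton. \qed
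\end{proof}

\begin{lemma}\label{lem:thin}
In both nets, all places other than $X_1,X_2$ are $4$-bounded, and all causal orders are $13$-partial-orders.
\end{lemma}

The round of an event equals the number of $g$-events at or below it. Hence two processes have isomorphic causal orders exactly when they have the same events and the same views.

\subsection{Halting and Non-Halting Machines}

\begin{lemma}[Zigzag Lemma]\label{lem:halts}
If $M$ halts, then $\Pcau(N^+)\not\subseteq\Pcau(N)$.
\end{lemma}

\begin{proof}
Take a path without false tests that ends with $\delta_h$, and let $n$ be its last round. Let $\ell$ be the order on all its events in which $v_1$ has view $\{u_1\}$ and $v_i$ has view $\{u_{i-1},u_i\}$ for $2\leq i\leq n$.

In $N^+$, let $v_1$ take one copy of $\rho_1$. For $i\geq2$ let $v_i$ pick $u_i$ and take $\rho_{i-1}$, where $v_2$ takes the other copy of $\rho_1$. For a test round $i$, let $v_i$ take a token of $w_i$ and let $v_{i+1}$ take $\xi_i$. This realizes $\ell$.

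Suppose that a process of $N$ realizes $\ell$. Every test round $i$ is true and $v_{i+1}$ does not see $w_i$. So $v_{i+1}$ takes $\xi_i$, and $v_i$ does not. The views contain $2n-1$ elements in total, and each needs a pick or a token $\rho_i$ of its own. But there are at most $n-1$ picks, and the only such tokens are $\rho_1,\dots,\rho_{n-1}$. This is a contradiction. \qed
\end{proof}

\begin{lemma}[Bisimulation Lemma]\label{lem:bisim}
If $M$ does not halt, then $N^+$ and $N$ are history-preserving bisimilar.
\end{lemma}

\begin{proof}
Consider a process of either net. Let $i$ be the least index such that $v_i$ has not occurred. Let $m$ be the greatest index such that $v_m$ has occurred, with $m=0$ if there is none. Since $v_i<g_{i+2}$, we have $m\in\{i-1,i+1\}$.

Call a token $\rho_j$ or $\xi_j$ \emph{intact} if it exists for the current path and has not been consumed. It need not have been produced yet. In $N^+$, we call $\rho_1$ intact if at least one copy is. We attach three bits to the process:
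\begin{itemize}
\item $\beta=1$ if $m\geq1$ and $\rho_m$ is intact;
\item $\gamma=1$ if $m=i+1$ and at least one of $\rho_{i-1},\rho_i,\xi_i$ is intact;
\item $\theta=1$ if, for some true test round $j$, the event $v_j$ has taken $\xi_j$ and $v_{j+1}$ has not occurred.
\end{itemize}
Let $\pi^+$ be a process of $N^+$ with bits $\beta^+,\gamma^+,\theta^+$, and let $\pi$ be a process of $N$ with bits $\beta,\gamma,\theta$. We relate them, through the identity map, if they have the same events and views, $\gamma^+=\gamma$, $\theta^+=\theta$, and
\begin{equation}\label{eq:inv}
\beta^+=\beta,\quad\text{or}\quad(\beta^+,\beta)=(1,0)\text{ and no round $j\leq m$ is a false test round.}
\end{equation}
The processes without events are related. We show that every extension of one of two related processes can be matched in the other.

\medskip\noindent\emph{Case 1: the new event is not a $v$-event.}
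Add the same event to the other process. No bit changes, because the $g$-events that could consume $\rho_m,\rho_{i-1},\rho_i$ or $\xi_i$ all lie above $v_i$.

\medskip\noindent\emph{Case 2: the new event is a $v$-event and $m=i+1$.}
The new event is $v_i$. We apply Lemma~\ref{lem:processes}, restricted to events that have occurred. If $i\geq2$, then $v_i$ can always see none or one of $u_{i-1},u_i$, and it can see both exactly when $\gamma=1$. If $i=1$, it can always have an empty view, and it can see $u_1$ exactly when $\gamma=1$. Its options concerning $w_{i-1}$ depend only on the events and on $\theta$. So the same views are possible in both processes, and we match the view.

Afterwards both $\gamma$-bits are $0$, while $m$ and the $\beta$-bits are unchanged. Both $\theta$-bits become $0$ if they were due to round $i-1$, and are unchanged otherwise.

\medskip\noindent\emph{Preparation for the case $m=i-1$.}
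Here the new event is $v_j$ with $j\in\{i,i+1\}$. Those of $\rho_i,\rho_{i+1},\xi_i,\xi_{i+1}$ that exist are intact in both processes. The \emph{choice} of $v_j$ consists of its pick, whether it sees $w_{j-1}$, and which of
\[
\rho_{i-1},\ \rho_i,\ \rho_{i+1},\ \xi_i,\ \xi_{i+1}
\]
it takes. The choice determines the view. Together with the events and the old bits, it determines the new bits. For $i\geq2$ we have $\theta^+=\theta$, so the available choices in the two processes differ at most in the availability of $\rho_{i-1}$. (When $i=2$ in $N^+$, we say that $v_2$ takes $\rho_1$ if it takes some copy, and that $v_3$ takes $\rho_1$ if it takes some copy and leaves none intact.)

We use the following \emph{exchange}. Suppose that $j\geq2$, that $v_j$ takes $\rho_{j-1}$ in $\pi^+$, and that no round before $j$ is a false test round. Then $v_j$ can obtain the same view in $\pi$ without $\rho_{j-1}$, by modifying the choice as follows.
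\begin{itemize}
\item If $j$ is a false test round, take $\xi_j$. The new $\beta$-bits are equal.
\item Otherwise no round up to $j$ is a false test round. As $M$ does not halt, $j$ is not the round of $\delta_h$, and so $\rho_j$ exists. Pick $u_{j-1}$. If the original pick was $u_j$, take $\rho_j$ as well. The new bits satisfy $\beta\leq\beta^+$.
\end{itemize}
In both cases (\ref{eq:inv}) holds afterwards and the $\theta$-bits agree.

\medskip\noindent\emph{Case 3: the new event is a $v$-event and $m=i-1\geq1$.}
If $\beta^+=\beta$, copy the choice. So assume that $\rho_{i-1}$ is intact in $\pi^+$ only. By (\ref{eq:inv}), no round before $i$ is a false test round.

Suppose that $\pi$ is extended. Copy the choice in $\pi^+$. If the new event is $v_{i+1}$, let it take $\rho_{i-1}$ as well. This does not affect its view, since $u_{i-1}<g_{i+1}$. All new bits agree.

Suppose that $\pi^+$ is extended by $v_i$. If $v_i$ takes $\rho_{i-1}$, apply the exchange. Otherwise copy the choice. Both $\gamma$-bits remain $0$.

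Suppose that $\pi^+$ is extended by $v_{i+1}$. If $v_{i+1}$ takes $\rho_{i-1}$, copy the rest of the choice, and all new bits agree. Otherwise the new value of $\gamma^+$ is $1$, so we must leave $\rho_i$ or $\xi_i$ intact in $\pi$. The token $\rho_i$ exists, because round $i$ has a successor. There are three possibilities.
\begin{itemize}
\item If $v_{i+1}$ does not take $\rho_i$, copy the choice.
\item If it takes $\rho_i$ and $i$ is a false test round, copy the choice, but take an old token in place of $\xi_i$ if $\xi_i$ was chosen. This leaves $\xi_i$ intact.
\item If it takes $\rho_i$ and $i$ is not a false test round, apply the exchange with $j=i+1$. This leaves $\rho_i$ intact.
\end{itemize}

\noindent\emph{Case 4: the new event is a $v$-event and $m=0$.}
The new event is $v_1$ or $v_2$, and neither round is a test round. The choices in $\pi$ correspond to those choices in $\pi^+$ that treat both copies of $\rho_1$ alike, with equal views and equal new bits. It remains to match an event of $\pi^+$ that takes exactly one copy. If it is $v_1$, let $v_1$ take $\rho_1$ in $\pi$. Then $(\beta^+,\beta)=(1,0)$, which (\ref{eq:inv}) allows. If it is $v_2$, apply the exchange with $j=2$. Then $\rho_1$ is intact in both processes, so both $\gamma$-bits are $1$. \qed
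\end{proof}

\section{Bounded Nets and Satisfiability}

A \emph{succinct automaton} is a nondeterministic finite automaton with state set $\{0,1\}^n$ whose initial states, final states and transition relations are given by Boolean circuits. Universality of succinct automata is EXPSPACE-hard by the argument of Meyer and Stockmeyer \cite{MS72}. Indeed, with an $O(n)$-bit counter such an automaton can guess an error in a purported accepting computation of a Turing machine with $2^n$ cells.

\begin{lemma}\label{lem:lower}
From a succinct automaton $\mathcal A$ one can compute in polynomial time two $4$-bounded nets with the same executions, which are causally equivalent if and only if $\mathcal A$ is universal.
\end{lemma}

\begin{proof}
\emph{The formula.} For an input word $w$, let the letters of $\triangleright w\triangleleft$ label rounds $1,2,\dots$. Round $i$ has tuples $x^i,y^i$ of $n$ variables, auxiliary variables, and a copy of one fixed list of nonempty clauses. No clause repeats a variable. The letter of the round determines which clauses are \emph{active}. Using the usual translation of circuits into clauses, we let the clauses active for a letter $a$ express that $\mathcal A$ has an $a$-transition from $x^i$ to $y^i$. Those for $\triangleright$ express that $y^i$ is initial, and those for $\triangleleft$ that $x^i$ is final.

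We enforce $y^i_j=x^{i+1}_j$ with fresh \emph{connecting variables} $t,t'$ and the clauses
\[
\neg t\vee y^i_j,\quad \neg t'\vee\neg y^i_j\quad\text{in round }i,\qquad
t\vee\neg x^{i+1}_j,\quad t'\vee x^{i+1}_j\quad\text{in round }i+1.
\]
If one of the two rounds does not exist, then $t,t'$ are omitted and these clauses are inactive. Otherwise they are active. The active clauses are simultaneously satisfiable exactly when $\mathcal A$ accepts $w$.

Next we apply a standard normalization \cite{Tov84}. Replace each non-connecting variable by at least three copies, joined by a cycle of active implications, and use a different copy for each occurrence. After negating some copies, each variable occurs negatively in one clause $C$ and positively in one or two other clauses $C',C''$. Two clauses share at most one variable. The clauses of a variable lie in one round, except that a connecting variable has $C'$ in the round after $C$ and has no $C''$.

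\emph{The nets.} Round $i$ has an event $g_i$, which chooses its letter, and two events $u_C,v_C$ for each of its clauses $C$. Safe places enforce that the letters spell a prefix of some $\triangleright w\triangleleft$. They also enforce the skeleton $g_i<g_{i+1}$ and $g_i<u_C,v_C<g_{i+2}$.

A \emph{link} $(U,V)$ of round $i$ consists of at most two $u$-events and at most two $v$-events from rounds $i$ and $i+1$. It is implemented by one place. The event $g_i$ puts $|V|$ tokens on this place, each member of $U$ puts one, each member of $V$ takes one, and $g_{i+3}$ takes $|U|$. The net $N_1$ has a link $(\{u_C\},\{v_C\})$ for each inactive clause. For each variable it has, in the round of $C$, the links
\begin{align*}
L_0&=(\{u_C,u_{C''}\},\{v_C,v_{C'}\}), & L_1&=(\{u_C,u_{C'}\},\{v_{C'}\}),\\
L_2&=(\{u_{C''}\},\{v_C,v_{C''}\}), & L_3&=(\{u_{C''}\},\{v_{C'}\}).
\end{align*}
If there is no $C''$, we drop $u_{C''}$, $L_2$ and $L_3$. Let $E(w)$ be the union of the sets $U\times V$ over all links. The net $N_2$ has, in addition, a link $(\{u\},\{v\})$ for each $(u,v)\in E(w)$.

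The places of the links are reused every four rounds. The transition of an event of round $i$ is indexed by the role of the event, by $i\bmod4$, and by the letters of those rounds among $i-3,\dots,i$ that exist. These data determine its arcs. So both nets are finite, of polynomial size, and $4$-bounded.

\emph{Correctness.} Each pair of $E(w)$ leads from a round to the same round or the next. As in Lemma~\ref{lem:processes}, adding such pairs to the skeleton keeps it transitive. The causal orders of either net are therefore the down-sets of skeletons, extended by one arbitrary matching in $U\times V$ for each link. In particular the nets have the same executions. In $N_2$ every subset of $E(w)$ can appear. Subsets of matchings are matchings, so the nets are causally equivalent exactly when, for every $w$, matchings of the links of $N_1$ can cover $E(w)$.

Write $CD$ for $(u_C,v_D)$. Since two clauses share at most one variable, the pairs $CC'$, $C''C$ and $C''C'$ of a variable can be covered only by its own links. The link $L_3$ covers the last of these. If $L_0$ covers $CC$, then it covers neither $CC'$ nor $C''C$. Then $L_1,L_2$ must cover these two pairs, and they cover neither $C'C'$ nor $C''C''$. Alternatively, $L_0$ can cover both $CC'$ and $C''C$, and then $L_1,L_2$ can cover $C'C'$ and $C''C''$. Thus a variable can cover the pair of its negative clause or the pairs of its positive clauses, but not pairs of both kinds. Hence $E(w)$ can be covered exactly when the active clauses are satisfiable. \qed
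\end{proof}

The upper bound uses the known idea of ordering the tokens of a marking by causality \cite{JM96,MP97}.

\begin{lemma}\label{lem:upper}
For fixed $b$, causal equivalence of $b$-bounded nets is in EXPSPACE.
\end{lemma}

\section{Forks and Executions}

\begin{lemma}\label{lem:grid}
If $N$ has an $n^2$-fork, then some execution of $N$ has a Hasse diagram of degree at most $4$ that contains the $n\times n$ grid.
\end{lemma}

\begin{proof}
Reach the marking $m_1+m_2$, and run the two sequences on disjoint sets of tokens. This gives an execution consisting of a chain followed by two mutually incomparable chains $a_1<\dots<a_{n^2}$ and $b_1<\dots<b_{n^2}$. Add the relations $a_i<b_j$ and $b_i<a_j$ for all $j\geq i+n$. The result is again an execution. Its Hasse diagram keeps the previous edges and gains exactly the edges $(a_i,b_{i+n})$ and $(b_i,a_{i+n})$. For $0\leq r<n$, take the elements with indices $rn+1,\dots,rn+n$, from the $a$-chain if $r$ is even and from the $b$-chain if $r$ is odd. These are the rows of a grid. \qed
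\end{proof}

\begin{lemma}\label{lem:nofork}
If $N$ has no $k$-fork, then every execution of $N$ is an $8k^3$-partial-order.
\end{lemma}

\begin{proof}
We claim that no execution has disjoint $k$-element sets $X,Y$ such that every element of $X$ is incomparable with every element of $Y$. Otherwise the same holds in the underlying causal order. In that order let $D=\down X\cap\down Y$. The sets $\down X\setminus D$ and $\down Y\setminus D$ are disjoint and contain $X$ and $Y$ respectively. Each consumes only its own tokens and tokens present after $D$. So the marking after $D$ is a $k$-fork, which proves the claim.

By the claim, antichains have fewer than $2k$ elements. By Dilworth's theorem, an execution splits into at most $2k-1$ chains. Let $D$ be a down-set and let $A,B$ be two of these chains, possibly equal. Suppose that $2k$ Hasse edges $(a_i,b_i)$ lead from $A\cap D$ to $B\setminus D$, listed as in Lemma~\ref{lem:cuts}.ii. For $i>j$ we cannot have $a_i<b_j$, since $(a_j,b_j)$ is a Hasse edge. Nor can we have $b_j<a_i$, since $D$ is a down-set. Thus $\{a_{k+1},\dots,a_{2k}\}$ and $\{b_1,\dots,b_k\}$ contradict the claim.

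So at most $(2k-1)^3$ Hasse edges leave $D$. By Lemma~\ref{lem:cuts}.i, that many paths cover all edges. At most $2k-1$ further paths cover the isolated events. \qed
\end{proof}

The next lemma is proved by routing tokens along Hasse edges, as in the flow characterizations of \cite{Oli10,BL15}.

\begin{lemma}\label{lem:vass}
Given a net $N$, a number $c$ with $\Pex(N)=\Pex(N,c)$, and an MSO sentence $\varphi$, one can decide whether some execution of $N$ satisfies $\varphi$.
\end{lemma}

\section{Exact Registers in Bounded Pathwidth}

The net $N_0$ has three sequential components, each with one control token. Below, $k$ ranges over $\{0,1\}$.
\begin{itemize}
\item The \emph{main component} has states $q_0,q_1$ and starts in $q_0$. In $q_k$ it has loops $a_k$ and $b_{1-k}$, and the transition $e_{1-k}$ leads to $q_{1-k}$.
\item \emph{Register $k$} has states $p_k,p'_k$ and starts in $p_k$. It has a loop $s_k$ in $p_k$, a transition $h_k$ from $p_k$ to $p'_k$, and a loop $r_k$ in $p'_k$. The transition $e_k$, shared with the main component, leads back to $p_k$.
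\item For each $t\in\{a_k,s_k\}$ and $t'\in\{b_k,r_k\}$, an initially empty place $[t,t']$ leads from $t$ to $t'$.
\end{itemize}

Let $e^0,e^1,\dots$ be the $e$-events of a causal order. \emph{Phase $j$} consists of the main events strictly between $e^{j-1}$ and $e^j$. For $j\geq-1$, \emph{cycle $j$} consists of the events of register $j\bmod2$ strictly between $e^{j-1}$ and $e^{j+1}$. A missing endpoint is read as the beginning or the end of the run, and phase $-1$ is empty. Thus cycle $j$ runs alongside phases $j$ and $j+1$.

Cycle $j$ is \emph{complete} if $e^{j+1}$ exists. It is \emph{perfect} if the Hasse edges give a bijection from the $a$-events of phase $j$ to its $r$-events, and a bijection from its $s$-events to the $b$-events of phase $j+1$. Let $A_j$ and $B_j$ count the $a$-events and the $b$-events of phase $j$.

\begin{lemma}\label{lem:register}
If all complete cycles are perfect, then $B_{j+1}=A_j$ for every complete cycle $j$. Conversely, every finite sequence of phases with $B_0=0$ and $B_{j+1}=A_j$, each closed by its $e$-event, is the main chain of a causal order whose complete cycles are perfect.
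\end{lemma}

\begin{proof}
Let $k=j\bmod2$. Let $S$ be the sum of $A_i-B_{i+1}$ over all $i$ with $-1\leq i\leq j$ and $i\equiv j\pmod 2$. After the events of $\down\{e^{j+1}\}$, the place $[a_k,b_k]$ holds $S$ tokens. Since the cycles are perfect, $[s_k,r_k]$ holds $-S$ tokens. Hence $S=0$ for every complete cycle $j$, which gives the first statement.

For the converse, fire $h_1$ first. Then, for each $j$, fire phase $j$, the sequence $s_k^{A_j}h_kr_k^{A_j}$, and $e^j$. Let the $n$-th $r$-event of cycle $j$ and the $n$-th $b$-event of phase $j+1$ consume the tokens of the $n$-th $a$-event of phase $j$ and of the $n$-th $s$-event of cycle $j$.

Consider a causal path from the $n$-th $a$-event to the $n$-th $r$-event. It enters the cycle by an edge from the $n'$-th $a$-event to the $n'$-th $r$-event, and $n\leq n'\leq n$. So the path is that single edge, which is therefore a Hasse edge. The same argument, applied to the edge by which a path leaves the cycle, handles the $s$- and $b$-events. No other tokens pass between these sets of events, so the cycle is perfect. \qed
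\end{proof}

\begin{lemma}\label{lem:pw}
The Hasse diagram of every causal order of $N_0$ has pathwidth at most $9$.
\end{lemma}

\section{Proofs of the Main Results}

\paragraph{\textbf{Proof of Theorem \ref{thm:main}:}}
Take the nets of Section~\ref{sec:main}. Treating both copies of $z$ alike shows that $\Pcau(N)\subseteq\Pcau(N^+)$. Deleting one copy from a process of $N^+$ gives a process of $N$ whose causal order is contained in the original one. So the nets have the same executions. The rest of (i) is Lemma~\ref{lem:thin}. Items (ii) and (iii) follow from Lemmas~\ref{lem:halts} and~\ref{lem:bisim}. Consequently, the inclusion $\Pcau(N^+)\subseteq\Pcau(N)$ and each of the equivalences in question hold exactly when $M$ does not halt. \qed

\paragraph{\textbf{Proof of Theorem \ref{thm:bounded}:}}
Combine Lemmas~\ref{lem:lower} and~\ref{lem:upper}. \qed

\paragraph{\textbf{Proof of Theorem \ref{thm:ex}:}}
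Lemma~\ref{lem:nofork} shows that (iv) implies (iii), and Lemma~\ref{lem:vass} shows that (iii) implies (i). Item (iii) also implies (ii), because at most $c$ edges cross each cut of a linear extension of a $c$-partial-order.

Suppose that (iv) fails. Let $\mathcal G$ be the class of those undirected Hasse diagrams of executions that have degree at most $4$. By Lemma~\ref{lem:grid} it has unbounded treewidth, so (ii) fails. Seese \cite{See91} proved that a class of graphs whose MSO theory with edge set quantifiers is decidable has bounded treewidth. On simple graphs of bounded degree, such quantifiers can be effectively eliminated \cite{Cou94}. So the MSO theory of $\mathcal G$ is undecidable. The Hasse diagram and the degree bound are first order definable from the order, and hence (i) fails.

To decide (iv), build a net that works in three stages. It first simulates $N$. It then moves any number of tokens to a second copy of the places. Finally it runs $N$ on both copies, and counts the firings in each copy on one of two new places. Then $N$ has $k$-forks for all $k$ exactly when these two places are simultaneously unbounded. This holds exactly when some node of the Karp--Miller tree \cite{KM69} has $\omega$ on both. If no node does, coverability tests for $k=1,2,\dots$ find a $k$ without a $k$-fork. We then apply Lemma~\ref{lem:vass} with $c=8k^3$. \qed

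\paragraph{\textbf{Proof of Theorem \ref{thm:cau}:}}
The three components of $N_0$ give three chains, and Lemma~\ref{lem:pw} bounds the pathwidth. Given a machine $M$, encode counter values $x,y$ by $2^x3^y$, as in \cite{Min67}. A phase reads a number from its $b$-events and writes a number with its $a$-events. Let $p\in\{2,3\}$ be the prime of a counter. Omitting subscripts, we represent
\begin{itemize}
\item an increment by a phase in $(ba^p)^*$, and a decrement by a phase in $(b^pa)^*$;
\item a zero test by a phase $(ba)^n$ with $p\nmid n$, and a skip by a phase in $(ba)^*$.
\end{itemize}
Consider the words of the main component in which every phase is closed, phase $0$ is a single $a$, and the later phases represent consecutive instructions from $\delta_s$ to $\delta_h$. They form a regular language. By B\"uchi's theorem \cite{Buc60} we can compute an MSO sentence $\varphi_M$ saying that the main chain spells such a word and that all complete cycles are perfect. By Lemma~\ref{lem:register}, some causal order of $N_0$ satisfies $\varphi_M$ exactly when $M$ halts. \qed

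\section{Conclusion}

An unlabelled net is deterministic on markings, but its choice of tokens can carry hidden information for arbitrarily long. This makes causal equivalence undecidable in general, and EXPSPACE-complete for $b$-bounded nets with fixed $b\geq4$. For MSO verification, $c$-partial-orders give the exact boundary of decidability under the execution semantics, while under the causal semantics even bounded pathwidth is insufficient.

Theorem~\ref{thm:main} does not cover hereditary history-preserving bisimilarity, nor nets with a single unbounded place. We also leave open a characterization of the nets with a decidable causal MSO theory.

\appendix
\section{Proofs of Auxiliary Results}

\paragraph{\textbf{Proof of Lemma \ref{lem:cuts}:}}
Order the Hasse edges by letting $(a,b)$ precede $(a',b')$ if $b\leq a'$. Every chain of edges lies on a path. All edges of an antichain leave the down-set generated by their sources, so an antichain has at most $c$ edges. Dilworth's theorem gives (i).

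For (ii), suppose that two Hasse edges $(a,b)$ and $(a',b')$ satisfy $a\leq a'$ and $b'\leq b$. Then $a\leq a'<b'\leq b$, so the edges coincide. \qed

\paragraph{\textbf{Proof of Lemma \ref{lem:thin}:}}
The control places and the private places are safe. Each use of a place $J$, $C$ or $R$ puts at most four tokens on it, and the uses do not overlap.

Let $D$ be a nonempty down-set of a causal order, and let $g_i$ be its last $g$-event. Then $D$ contains all rounds up to $i-2$ and meets no round after $i$. The Hasse edges that leave $D$ are among the following:
\begin{itemize}
\item the edge $(g_i,g_{i+1})$;
\item for $j\in\{i-1,i\}$, one edge on each of the chains $g_j,u_j,g_{j+2}$ and $g_j,w_j,v_j,g_{j+2}$;
\item three edges for each of the views of $v_{i-1}$ and $v_i$, and two for the view of $v_{i+1}$.
\end{itemize}
These are at most $13$ edges. The order has the least element $g_1$, so Lemma~\ref{lem:cuts}.i gives the claim. \qed

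\paragraph{\textbf{Proof of Lemma \ref{lem:upper}:}}
Let $k=bp+1$, where $p$ bounds the number of places of both nets. We describe DAGs by words of letters $(t,S,j)$, with $S\subseteq\{1,\dots,k\}$ and $j\leq k$. Such a letter creates a vertex labelled $t$, draws edges to it from the vertices stored in the cells of $S$, and stores it in cell $j$. Let $L(N)$ be the set of words that describe Hasse diagrams of causal orders of $N$.

Along a linear extension, an event can be the source of a future Hasse edge only while it has an unconsumed token. There are fewer than $k$ such events at any time. So every causal order of either net has a description, and the nets are causally equivalent exactly when $L(N)=L(N')$.

A nondeterministic automaton for $L(N)$ stores the current tokens, their producers, the contents of the cells, and the causal order on these fewer than $2k$ events. On reading $(t,S,j)$, it guesses the tokens that $t$ consumes. It checks that the maximal events among their producers are exactly the contents of the cells of $S$, and then updates its state. States and letters have polynomial length, so the automaton has exponential size. Equivalence of two such automata is decidable in exponential space. \qed

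\paragraph{\textbf{Proof of Lemma \ref{lem:vass}:}}
Consider words $W=(t_1,S_1)\cdots(t_n,S_n)$ with $t_i\in T$ and $\emptyset\neq S_i\subseteq\{1,\dots,c\}$. Let $\ell(W)$ be the partial order on the positions, labelled by the $t_i$, that is generated by the pairs $i<j$ with $S_i\cap S_j\neq\emptyset$. This order is MSO-definable in $W$. So the words with $\ell(W)\models\varphi$ form an effectively regular language \cite{Buc60}.

Build a vector addition system with states that has $c$ copies of the places of $N$. It starts by distributing the initial tokens among the copies. To read $(t,S)$, it moves any tokens among the copies in $S$, fires $t$ in one of these copies, and again moves any tokens among them.

If $W$ can be read, then a token produced at position $i$ reaches position $j$ only if $i<j$ in $\ell(W)$. So $\ell(W)$ is an execution.

Conversely, let $\ell$ be an execution. Fix an underlying process, a linear extension, and $c$ paths covering the Hasse diagram. Let $S_i$ be the set of paths through the $i$-th event. The resulting word satisfies $\ell(W)=\ell$. Send each consumed token from its producer to its consumer along a path of the Hasse diagram. On each edge, keep it in the copy of a covering path that contains this edge. An initial token that is consumed waits in the copy of a path through its consumer. Thus $W$ can be read.

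So some execution satisfies $\varphi$ exactly when the product of this system with a finite automaton reaches an accepting control state. This is a coverability question, and it is decidable \cite{KM69}. \qed

\paragraph{\textbf{Proof of Lemma \ref{lem:pw}:}}
A Hasse edge either joins consecutive events of one component, or leads from an $a_k$-event to an $r_k$-event, or from an $s_k$-event to a $b_k$-event. In the last two cases no $e_k$-event is fired between its endpoints, since that event would lie causally between them. Hence such edges join the $r$-events of cycle $j$ only to phase $j$, and its $s$-events only to phase $j+1$.

Let block $j$ consist of phase $j$, the $r$-events of cycle $j$ and the $s$-events of cycle $j-1$. The blocks partition the events other than the $e$- and $h$-events, and no edge joins two blocks. A block consists of three chains, and its remaining edges join the main chain to one of the other two. By Lemma~\ref{lem:cuts}.ii, these edges form two order-preserving matchings. Sweep the block with one pointer on each chain. Before the main pointer leaves an event, advance the other pointers to the partners of that event. Moving one pointer at a time gives a path decomposition with bags of size at most $4$.

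Let $h^j$ be the $h$-event of cycle $j$. Add to all bags of block $j$ those of
\[
e^{j-2},\ e^{j-1},\ e^j,\ e^{j+1},\ h^{j-1},\ h^j
\]
that exist, using one bag if the block is empty. Concatenate these decompositions in the order of $j$. Every edge at an $e$- or $h$-event now lies in a bag, and each such event occupies consecutive bags. All bags have size at most $10$. \qed

\end{document}
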